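# Independence Models That Satisfy Intersection and Have Only Singular Gaussian Representations

Claude

*Autonomous unpublished manuscript*

A list of conditional independencies may be realized by a singular Gaussian vector although no regular Gaussian vector realizes it. The familiar reason is the intersection property, which holds for all regular Gaussian distributions but can fail for singular ones. It is natural to ask whether this is the only reason.

For at most four variables it is. R. Lněnička and F. Matúš classified the regularly representable models (cf. [2]), and P. Šimeček extended the classification to all Gaussian distributions in [1]. He found 58 permutation classes whose three-variable minors are regularly representable. Of these, 53 are regularly representable and the other five have no Gaussian representation at all. For an unbounded number of variables, Gaussian representability has no finite characterization (cf. [3], [4]), and T. Boege showed in [5] that regular representations may require arbitrary real algebraic numbers. These results do not compare regular with singular representations. To our knowledge, no Gaussian model was known that satisfies intersection and is not regularly representable.

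This paper shows that the four-variable result cannot be extended even by one variable, and that no finite list of forbidden minors repairs it. Call a model *critical* if it has a Gaussian representation but no regular one, while all its proper minors have regular ones. We prove the following.

- Critical models over $n$ variables exist exactly for $n=3$ and $n\ge5$. Those with $n\ge5$ satisfy intersection.
- Every regularly representable model over $m\ge1$ variables is a minor of a critical model over $m+4$ variables.
- A Gaussian model over $n$ variables that satisfies intersection has a representation of rank at least $n-\lfloor n/5\rfloor$. This is best possible for every $n$.
- For every $n\ge5$, some critical model is also represented by a strictly positive categorical distribution. Hence no inference rule valid for all such distributions detects its singularity.

The second statement is patterned after two theorems on matroids. D. Mayhew, M. Newman and G. Whittle proved that every real-representable matroid is a minor of an excluded minor for real representability (cf. [6]). R. Campbell and J. Geelen proved that this excluded minor can be chosen complex-representable (cf. [7]). Our construction is different, and none of the proofs relies on a computer search.

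## 1 Preliminaries

An **independence model** over a finite set $N$ is a set of triples $\langle ij|K\rangle=\langle ji|K\rangle$, where $i,j\in N$ are distinct and $K\subseteq N\setminus\{i,j\}$. Unions are written by juxtaposition. A triple is **saturated** if $ijK=N$. The model $\mathcal I(\boldsymbol\xi)$ of a random vector consists of the triples with $\xi_i\perp\!\!\!\perp\xi_j|\boldsymbol\xi_K$.

As in [1], a model is **generally representable** if it is the model of a Gaussian vector. It is **regularly representable** if the variance matrix $\Sigma$ of that vector can be chosen positive definite. We write $\Sigma_{R,S}$ for the submatrix with rows $R$ and columns $S$, and $\Sigma_R=\Sigma_{R,R}$.

**Marginalizing out** $k$ keeps the triples that do not involve $k$. **Conditioning on** $k$ keeps the triples with $k\in K$ and removes $k$ from them. A model obtained by at least one such step is a **proper minor**. The **dual** of $I$ is
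$$I^*=\{\langle ij|N\setminus ijK\rangle;\ \langle ij|K\rangle\in I\}.$$
Duality interchanges marginalizing and conditioning.

A model satisfies **intersection** if
$$\langle ij|kK\rangle,\ \langle ik|jK\rangle\in I\quad\Longrightarrow\quad\langle ij|K\rangle\in I .$$
This is a condition on the three-variable minors. A model is **critical** if it is generally but not regularly representable and all its proper minors are regularly representable.

**Lemma 1.** *Let $\boldsymbol\xi$ be Gaussian with variance matrix $\Sigma$.*

*i) If $\Sigma_K$ is regular, then $\langle ij|K\rangle\in\mathcal I(\boldsymbol\xi)$ if and only if $\det\Sigma_{iK,jK}=0$.*

*ii) If $\Sigma$ is regular, then $\mathcal I(\boldsymbol\xi)$ satisfies intersection, its minors are regularly representable, and its dual is represented by $\Sigma^{-1}$.*

*iii) Let $N$ be split into blocks with mutually independent subvectors. Then $\langle ij|K\rangle$ holds whenever $i,j$ lie in different blocks. For $i,j$ in one block $S$, it holds if and only if $\langle ij|K\cap S\rangle$ does.*

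*Proof.* For i) and ii) see [1], Lemmas 2 and 3, and [2]. Part iii) follows by factorizing the conditional distribution. □

The next lemma describes partial inversion of a matrix. Its use for independence models is taken from [8] and [9].

**Lemma 2.** *Let $N$ be the disjoint union of $U$ and $V$. Let $P$ be a positive definite $U\times U$ matrix, $Q$ a symmetric $V\times V$ matrix, and*
$$M=\begin{pmatrix}-P&B\\B'&Q\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}P^{-1}&P^{-1}B\\B'P^{-1}&Q+B'P^{-1}B\end{pmatrix}.$$

*i) If $Q$ is positive semi-definite, then so is $\Sigma$, and $\ker\Sigma=\{(-Bv,v);\ Qv=0\}$.*

*ii) $\det\Sigma_{iK,jK}=0$ if and only if $\det M_{i\tilde K,j\tilde K}=0$, where $\tilde K=(K\,\triangle\,U)\setminus ij$.*

*Proof.* Part i) follows from
$$z'\Sigma z=(z_U+Bz_V)'P^{-1}(z_U+Bz_V)+z_V'Qz_V .$$
The determinant $\det\Sigma_{iK,jK}$ vanishes exactly when there is a non-zero pair $(z,w)$ with $w=\Sigma z$ such that $z_i=w_i=0$, $w_k=0$ for $k\in K$, and $z_k=0$ for $k\notin ijK$. The equation $w=\Sigma z$ is equivalent to $(-z_U,w_V)=M(w_U,z_V)$. Passing to $M$ therefore exchanges the roles of $z_k$ and $w_k$ for $k\in U$, which gives ii). □

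## 2 Representations of High Rank

In this section we determine how singular a Gaussian vector can be when its model satisfies intersection. A **circuit** of $\boldsymbol\xi$ is an inclusion-minimal set $C$ for which $\Sigma_C$ is singular. Equivalently, $\ker\Sigma_C$ is spanned by one vector with no zero coordinate.

**Lemma 3.** *Let $C$ be a circuit of a Gaussian vector $\boldsymbol\xi$.*

*i) If $\mathcal I(\boldsymbol\xi)$ satisfies intersection, then $\boldsymbol\xi_C$ is independent of $\boldsymbol\xi_{N\setminus C}$.*

*ii) If $C=N$, then $\mathcal I(\boldsymbol\xi)$ contains no saturated triple.*

*Proof.* **i)** Fix $j\notin C$. We prove $\langle ja|K\rangle$ for all $a\in C$ and $K\subseteq C\setminus a$ by downward induction on $|K|$. It holds for $K=C\setminus a$, since $\xi_a$ is almost surely an affine function of $\boldsymbol\xi_{C\setminus a}$. Otherwise choose $b\in C\setminus aK$ and apply intersection to $\langle ja|bK\rangle$ and $\langle jb|aK\rangle$. The case $K=\emptyset$ shows that all covariances between $C$ and its complement vanish.

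**ii)** Given $\boldsymbol\xi_{N\setminus ij}$, the variable $\xi_i$ has positive variance and $\xi_j$ is a non-constant affine function of it. □

**Lemma 4.** *If $N$ is a circuit of $\boldsymbol\xi$ and $|N|\le4$, then $\mathcal I(\boldsymbol\xi)$ is regularly representable.*

*Proof.* For $|N|\le2$ the model is empty and the claim is clear. Otherwise all correlations satisfy $|\rho_{ij}|<1$ for $i\ne j$. For $\lambda>0$, let $R(\lambda)$ have the entries $\operatorname{sgn}(\rho_{ij})|\rho_{ij}|^\lambda$.

Triples with $|K|\le1$ correspond to the equations $\rho_{ij}=0$ and $\rho_{ij}=\rho_{ik}\rho_{jk}$. Each of these holds for $R(\lambda)$ exactly when it holds for $R(1)$.

The remaining triples are saturated. Their determinants are analytic in $\lambda$ and, by Lemma 3 ii), non-zero at $\lambda=1$. So their zeros are isolated. Since $R(\lambda)$ tends to the identity matrix as $\lambda\to\infty$, a large $\lambda$ avoiding these zeros gives a regular representation. □

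**Theorem 1.** *A generally representable model over $n$ variables that satisfies intersection has a representation of rank at least $n-\lfloor n/5\rfloor$.*

*Proof.* Repeated use of Lemma 3 i) splits a representation into mutually independent blocks, each of which is regular or a circuit. By Lemma 1 iii) and Lemma 4, circuits with at most four elements can be replaced by regular blocks without changing the model. At most $\lfloor n/5\rfloor$ circuits remain, and each lowers the rank by one. □

For $n=4$ this recovers the result of [1] mentioned in the introduction.

## 3 Critical Models

This section contains the main construction. Let $J$ be a model over a non-empty set $L$, and let $N=L\cup\{x,y,s,t\}$ with four new elements. The model $\widehat J$ over $N$ consists of the following triples:

- (a) $\langle xy|\emptyset\rangle$;
- (b) $\langle st|xy\rangle$;
- (c) $\langle xs|L\rangle,\ \langle st|L\rangle,\ \langle xs|tL\rangle,\ \langle st|xL\rangle$;
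- (d) $\langle xl|ysZ\rangle$ for $l\in L$ and $Z\subseteq L\setminus l$;
- (e) $\langle yl|xtZ\rangle$ for $l\in L$ and $Z\subseteq L\setminus l$;
- (f) $\langle kl|xyZ\rangle$ for $\langle kl|Z\rangle\in J$.

None of these triples is saturated. Conditioning on $x,y$ and marginalizing out $s,t$ gives back $J$.

*Example 1.* For $L=\{l\}$ the model has eight triples:
$$\langle xy|\emptyset\rangle,\ \langle st|xy\rangle,\ \langle xs|l\rangle,\ \langle st|l\rangle,\ \langle xs|tl\rangle,\ \langle st|xl\rangle,\ \langle xl|ys\rangle,\ \langle yl|xt\rangle .$$
In the order $x,y,s,t,l$ it is represented by
$$\begin{pmatrix}1&0&1&3&1\\0&1&2&1&1\\1&2&6&5&4\\3&1&5&11&5\\1&1&4&5&4\end{pmatrix}.$$
This is the Gram matrix of $(1,0,0,0)$, $(0,1,0,0)$, $(1,2,1,0)$, $(3,1,0,1)$ and $(1,1,1,1)$. Its kernel is spanned by $(3,2,-1,-1,1)'$.

The first lemma excludes regular representations of $\widehat J$.

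**Lemma 5.** *If the model of a regular Gaussian vector contains the triples (a)–(e), then it contains $\langle xs|\emptyset\rangle$.*

*Proof.* Identify the centred variables with their labels. They form a basis of a Euclidean space of dimension $|L|+4$, with covariance as the inner product. The *residual* of a vector on a set of vectors is its component orthogonal to their span. Thus $\langle ij|K\rangle$ says that the residual of $i$ on $K$ is orthogonal to $j$. Consider the following residuals:

- $u$, of $s$ on $y$;
- $w$, of $s$ on $L$;
- $x^\circ$, of $x$ on $\{y,s\}$;
- $y^\circ$, of $y$ on $\{x,t\}$;
- $t^\circ$, of $t$ on $\{x,y\}$.

Suppose that $x$ is not orthogonal to $s$. We show that $y^\circ$ and $w$ are both orthogonal to $x$, $t$, $u$ and $L$.

The vector $y^\circ$ is orthogonal to $x$ and $t$ by definition, and to $L$ by (e). By (a), the vectors $x,y,t^\circ$ are mutually orthogonal, so $y^\circ\in\operatorname{span}(y,t^\circ)$. Now $u\perp y$ by definition and $u\perp t^\circ$ by (b). Hence $y^\circ\perp u$.

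The vector $w$ is orthogonal to $L$ by definition, and to $x$ and $t$ by (c). The vector $x^\circ$ is orthogonal to $s$ by definition and to $L$ by (d), so $x^\circ\perp w$. By (a), $x^\circ=x-\mu u$, and $\mu\neq0$ by our supposition. Hence $w\perp u$.

The $|L|+3$ vectors $x,t,u$ and $l\in L$ are linearly independent, so $w$ and $y^\circ$ are proportional. But they are non-zero and lie in $\operatorname{span}(s,L)$ and $\operatorname{span}(x,y,t)$, respectively. These subspaces meet only in zero, a contradiction. □

The second lemma gives a singular representation of $\widehat J$, and a regular perturbation of it that loses exactly one triple.

**Lemma 6.** *Let $J$ be regularly representable.*

*i) $\widehat J$ is the model of a Gaussian vector for which $N$ is a circuit.*

*ii) $\widehat J\setminus\{\langle xy|\emptyset\rangle\}$ is regularly representable.*

*Proof.* Let $A$ be a positive definite matrix representing $J^*$. For $b,c\in\mathbb R^L$ and $Z\subseteq L$, put $[b,c]_Z=b_Z'(A_Z)^{-1}c_Z$, with $[b,c]_\emptyset=0$. Let $T$ be the set of real tuples $(\alpha,\beta,\gamma,b,c)$ with $[b,c]_L=-1$. For a point of $T$ define, in the order $x,y,s,t,L$,
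$$M(\varepsilon)=\begin{pmatrix}
1-\alpha&1+\varepsilon&1+\varepsilon&1+\gamma&b'\\
1+\varepsilon&1-\beta&1-\beta&1&c'\\
1+\varepsilon&1-\beta&1+\varepsilon&1&b'\\
1+\gamma&1&1&1&c'\\
b&c&b&c&-A\end{pmatrix}.$$
We shall apply Lemma 2 with $U=xyL$. The substitution $K\mapsto\tilde K$ turns (a)–(f) into

- (a′) $\langle xy|L\rangle$;
- (b′) $\langle st|L\rangle$;
- (c′) $\langle xs|y\rangle,\ \langle st|xy\rangle,\ \langle xs|yt\rangle,\ \langle st|y\rangle$;
- (d′) $\langle xl|sZ\rangle$ for all $l\in L$ and $Z\subseteq L\setminus l$;
- (e′) $\langle yl|tZ\rangle$ for all $l\in L$ and $Z\subseteq L\setminus l$;
- (f′) the triples of $J^*$.

The *determinant of a triple* $\langle ij|K\rangle$ will mean $\det M(\varepsilon)_{iK,jK}$.

**Step 1: the listed triples.** The Schur complement of $-A$ has the entry $\varepsilon$ in position $(x,y)$ and the entry $0$ in position $(s,t)$. So the determinant of (a′) vanishes exactly for $\varepsilon=0$, and that of (b′) always vanishes.

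The determinants of (c′), (d′) and (e′) vanish because they have two equal rows:

- rows $s$ and $y$ agree in the columns $x,y,t$;
- rows $x$ and $s$ agree in the columns $sL$;
- rows $y$ and $t$ agree in the columns $tL$.

The determinants of (f′) vanish by the choice of $A$.

**Step 2: for $\varepsilon=0$, no other determinant vanishes identically on $T$.** Write the triple as $\langle ij|GZ\rangle$ with $G\subseteq\{x,y,s,t\}$ and $Z\subseteq L$. Up to a non-zero constant, its determinant is that of $\langle ij|G\rangle$ in the Schur complement of $-A_Z$. On $x,y,s,t$ this complement equals
$$H=\begin{pmatrix}p-\alpha&r&p&r+\gamma\\ r&q-\beta&r-\beta&q\\ p&r-\beta&p&r\\ r+\gamma&q&r&q\end{pmatrix},$$
where $p=1+[b,b]_Z$, $q=1+[c,c]_Z$ and $r=1+[b,c]_Z$.

*Case 1: $i,j\notin L$.* We fix $b,c$ and treat $\alpha,\beta,\gamma$ as indeterminates. There are three possibilities.

- If $Z=\emptyset$, then $p=q=r=1$.
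- If $\emptyset\ne Z\ne L$, choose $b_Z=0$ and $c_Z\ne0$, and use the other coordinates to achieve $[b,c]_L=-1$. Then $p=r=1<q$.
- If $Z=L$, then $r=0$ and $p,q\ge1$.

The determinants with $x\notin G$ are listed in the Appendix. The ones that vanish are those of $\langle xs|y\rangle$, $\langle xs|yt\rangle$ and $\langle st|y\rangle$ in the first situation, none in the second, and those of $\langle xy|\emptyset\rangle$ and $\langle st|\emptyset\rangle$ in the third. All of them belong to (a′)–(c′).

If $x\in G$, the coefficient of $-\alpha$ is the determinant of $\langle ij|G\setminus x\rangle$. This leaves two candidates. One is $\langle st|xy\rangle$ with $Z=\emptyset$, which belongs to (c′). The other is $\langle st|x\rangle$ with $Z=L$, whose determinant in $H$ is $-p\gamma\neq0$.

In the remaining two cases $i=l\in L$, so $Z\ne L$. Take $\alpha,\beta,\gamma$ algebraically independent over $\mathbb Q$. Choose $b_Z=c_Z=0$ and all other coordinates of $b$ and $c$ non-zero, scaled so that $[b,c]_L=-1$. Then $p=q=r=1$. Replacing $(b,c)$ by $(\lambda b,\lambda^{-1}c)$, with $\lambda\neq0$, stays in $T$ and does not change $H$. On $x,y,s,t$, row $l$ of the Schur complement is then the transpose of
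$$\lambda b_l\,e+\lambda^{-1}c_l\,f,\qquad e=(1,0,1,0)',\quad f=(0,1,0,1)'.$$
The principal minors of $H$ on $y,\ s,\ t,\ ys,\ yt,\ yst,\ xst$ are
$$1-\beta,\quad 1,\quad 1,\quad \beta(1-\beta),\quad -\beta,\quad -\beta^2,\quad -\gamma^2 .$$
By considering the coefficient of $\alpha$ for the other sets containing $x$, we see that $H_G$ is regular unless $G=st$.

*Case 2: $j\notin L$.* The matrix $H_{G,jG}$ has rank $|G|$. For $G=st$ this holds because its two rows have the entry $1$ in column $s$ and differ in column $j$. Let $z$ span its kernel, and extend $z$ by zeros to a vector in $\mathbb R^4$. The determinant is a non-zero constant multiple of $\lambda b_l\,e'z+\lambda^{-1}c_l\,f'z$. If it vanishes for all $\lambda$, then $e'z=f'z=0$, so
$$z=(\mu,\nu,-\mu,-\nu)',\qquad Hz=(-\alpha\mu-\gamma\nu,\ \beta\mu-\beta\nu,\ -\beta\nu,\ \gamma\mu)'.$$
Recall that $z$ is supported in $jG$ and that $Hz$ vanishes on $G$.

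- If $\mu\nu\ne0$, then $G$ contains $s$ or $t$, but $Hz$ is non-zero in both places. This is impossible.
- If $\nu=0$, then $G=\{s\}$ and $j=x$, which is (d′).
- If $\mu=0$, then $G=\{t\}$ and $j=y$, which is (e′).

*Case 3: $j=k\in L$.* For $G=\emptyset$ the determinant is $\pm\det A_{lZ,kZ}$, which vanishes only for (f′). For $G\neq\emptyset$, expand the determinant in the Schur complement along row $l$ and column $k$. The coefficients of $\lambda^2$ and $\lambda^{-2}$ are $-b_lb_kE_G$ and $-c_lc_kF_G$, where
$$E_G=e_G'\operatorname{adj}(H_G)\,e_G,\qquad F_G=f_G'\operatorname{adj}(H_G)\,f_G .$$
At least one of $E_G$ and $F_G$ is non-zero:

- For $G=y,\ t,\ yt$ we have $F_G=1,\ 1,\ -\beta$, respectively.
- If $s\in G$ and $x\notin G$, then $E_G=\det H_{G\setminus s}\ne0$.
- For $G=\{x\}$ we have $E_G=1$.
- For any larger $G$ containing $x$, the coefficients of $-\alpha$ in $E_G$ and $F_G$ are $E_{G\setminus x}$ and $F_{G\setminus x}$, which were treated above.

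**Step 3: the choice of parameters.** The set $T$ is the image of the rational map
$$(\alpha,\beta,\gamma,b,c)\mapsto(\alpha,\beta,\gamma,b,-c/[b,c]_L).$$
A polynomial that does not vanish identically on $T$ is therefore non-zero on a dense open subset of the domain of this map. This applies to the determinants from Step 2, and also to $\gamma$ and to each $c_l-b_l$. Choose a point of $T$ at which all of these are non-zero and which satisfies the open conditions
$$\alpha>1+[b,b]_L,\qquad\beta>1+[c,c]_L .$$
The Schur complement of $A$ in $-M(0)_U$ is diagonal, with entries $\alpha-1-[b,b]_L$ and $\beta-1-[c,c]_L$. So $-M(\varepsilon)_U$ is positive definite for all small $\varepsilon\geq0$, and Lemma 2 gives a matrix $\Sigma(\varepsilon)$ with
$$Q=\begin{pmatrix}1+\varepsilon&1\\1&1\end{pmatrix}.$$

The matrix $\Sigma(0)$ is positive semi-definite. Its kernel is spanned by $(\gamma,\beta,1,-1,(c-b)')'$, which has no zero coordinate, so $N$ is a circuit. In particular, Lemma 1 i) applies to every triple. By Steps 1 and 2 and Lemma 2 ii), $\Sigma(0)$ represents $\widehat J$.

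For small $\varepsilon>0$ the matrix $\Sigma(\varepsilon)$ is positive definite, and the non-zero determinants stay non-zero. By Step 1, its model is $\widehat J\setminus\{\langle xy|\emptyset\rangle\}$. □

**Theorem 2.** *Let $J$ be a regularly representable model over a non-empty set.*

*i) The model $\widehat J$ is critical, satisfies intersection and has $J$ as a minor. In each of its Gaussian representations the whole set $N$ is a circuit.*

*ii) The dual of $\widehat J$ is not generally representable, although all its proper minors are regularly representable.*

*Proof.* **i)** By Lemma 6 i), $\widehat J$ is generally representable. It does not contain $\langle xs|\emptyset\rangle$, so by Lemma 5 it is not regularly representable.

Marginalizing out one element gives a model represented by a proper principal submatrix of $\Sigma(0)$, and this submatrix is regular. Conditioning on any element discards $\langle xy|\emptyset\rangle$, so it gives a minor of the regularly representable model of Lemma 6 ii). Hence all proper minors are regularly representable. Since $|N|\geq 5$, the three-variable minors are proper, and intersection follows.

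Every representation is singular, so it has a circuit $C$. If $C\neq N$, then Lemma 3 i) and Lemma 1 iii) would put a saturated triple into $\widehat J$. There is none.

**ii)** The proper minors of the dual are duals of proper minors of $\widehat J$. So they are regularly representable, and the dual satisfies intersection. A regular representation of the dual would give one of $\widehat J$ by matrix inversion. Thus any representation would have a circuit $C$.

The case $C=N$ contradicts Lemma 3 ii), because the dual of (a) is saturated. If $C\ne N$, Lemma 3 i) gives a triple $\langle ij|\emptyset\rangle$ in the dual, and hence a saturated triple in $\widehat J$. This is again impossible. □

**Corollary 1.**

*i) Critical models over $n$ variables exist if and only if $n=3$ or $n\ge5$.*

*ii) For $n\ge5$, there are at least as many critical models over $\{1,\dots,n\}$ as regularly representable models over $\{1,\dots,n-4\}$. In particular, there are at least $2^{\binom{n-4}{2}}$.*

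*iii) The bound in Theorem 1 is best possible for every $n$.*

*Proof.* **i)** All models over at most two variables are regularly representable. For $n=3$, the model $\{\langle12|3\rangle,\langle23|1\rangle\}$ from [1] is critical: it is represented with $\xi_1=\xi_3$ and violates intersection. A critical model over four variables would satisfy intersection, contrary to Theorem 1. For $n\ge5$ apply Theorem 2.

**ii)** The map $J\mapsto\widehat J$ is injective. The separation models of the $2^{\binom m2}$ graphs on $m$ labelled vertices are distinct, and they are regularly representable by [2].

**iii)** Take $\lfloor n/5\rfloor$ independent Gaussian vectors, each representing a critical model over five variables. Add independent standard normal variables to reach $n$ in total. The resulting model satisfies intersection by Lemma 1 iii). In any of its representations the blocks are uncorrelated, and each five-element block is singular. □

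## 4 Positive Categorical Representations

In [1], five of the 58 candidate classes are excluded by "independence implication" for structural imsets (cf. [10]). Rules of this kind hold for all categorical, that is finite-valued, distributions. In this section we show that no rule valid for strictly positive categorical distributions can exclude the simplest of our critical models.

**Theorem 3.** *Let $J$ be the empty model over a non-empty set $L$. Then the critical model $\widehat J$ is also the model of a strictly positive categorical random vector.*

*Proof.* The empty model is represented by a generic positive definite matrix, so $\widehat J$ is critical by Theorem 2.

Take finitely many independent strictly positive categorical vectors over $N$ and combine them coordinatewise into tuples. The result is strictly positive. Its model is the intersection of the individual models, because conditional mutual information is additive and non-negative (a standard device, cf. [10]). So for each triple outside $\widehat J$ it suffices to find a strictly positive vector that satisfies (a)–(e) and violates that triple.

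First let $L=\{l\}$. For $S\subseteq N$ with $|S|\ge2$, consider the *parity distribution* on $\{0,1\}^N$ with probabilities proportional to $2+(-1)^{\sum_{k\in S}z_k}$. It violates $\langle ij|K\rangle$ exactly when $ij\subseteq S\subseteq ijK$. The ten sets
$$xt,\quad ys,\quad yt,\quad sl,\quad tl,\quad xys,\quad xyt,\quad xtl,\quad ysl,\quad ystl$$
give distributions satisfying the eight triples of Example 1. Together they violate all other triples except the twelve in the last row of the table below.

Let $u,v,w$ be uniform bits, and let $n_0,\dots,n_3$ be bits equal to $1$ with probability $1/4$, all mutually independent. With addition modulo 2, define three vectors.

| | Vector I | Vector II | Vector III |
|---|---|---|---|
| $x$ | $u+n_1$ | $u$ | $n_0+n_1$ |
| $y$ | $w$ | $v+n_1$ | $(v+n_2,\ w)$ |
| $s$ | $(u+w,\ u+n_2+n_3)$ | $v+n_1+n_2+n_3$ | $n_0+w$ |
| $t$ | $v$ | $v$ | $v+n_0+n_1$ |
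| $l$ | $u+n_2$ | $v+n_2$ | $v+n_0+n_3$ |
| violates | $\langle xs\vert\emptyset\rangle$, $\langle xs\vert t\rangle$, $\langle xl\vert\emptyset\rangle$, $\langle xl\vert y\rangle$, $\langle xl\vert s\rangle$ | $\langle st\vert\emptyset\rangle$, $\langle st\vert x\rangle$, $\langle yl\vert\emptyset\rangle$, $\langle yl\vert x\rangle$ | $\langle xy\vert l\rangle$, $\langle st\vert y\rangle$, $\langle yl\vert t\rangle$ |

Each vector is an invertible linear image of the bits it uses, so it is strictly positive. Triple (a) is immediate in each case. The triples (c) together say that $s$ is independent of $(x,t)$ given $l$. The conditions (b)–(e) are verified as follows.

- *Vector I.* The variable $t$ is independent of the rest, giving (b). Given $l$, the variable $s$ is a function of $(u+w,n_3)$, which is independent of $(x,t,l)$; this gives (c). The pair $(y,s)$ determines $u$, and $n_1$ is independent of $(y,s,l)$; this gives (d). Finally, $y$ is independent of $(x,t,l)$, giving (e).
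- *Vector II.* The variable $x$ is independent of the rest, giving (d). Each of $y,l,t$ is independent of $(n_1,n_2,n_3)$. The pairs $(s+y,t+y)$, $(s+l,t+l)$ and $(y+t,l+t)$ each consist of sums of disjoint sets of the $n_i$. This gives (b), (c) and (e).
- *Vector III.* Given $(x,y)$, the variable $s$ is a function of $n_0$ and $t$ is a function of $v$. Since $(n_0,x)$ is independent of $(v,y)$, we get (b). The variable $s$ is independent of $(x,t,l)$, giving (c). The pair $(y,s)$ determines $n_0$, and $n_1$ is independent of $(y,s,l)$; this gives (d). The pair $(x,t)$ determines $v$, and $(n_2,w)$ is independent of $(x,t,l)$; this gives (e).

We turn to the violations. Apart from $\langle xl|s\rangle$, those in Vectors I and II come from two uniform bits whose sum is biased, with a condition that is independent of both. In the remaining four cases the condition is independent of all the $n_i$. Writing $s_2$, $y_1$, $y_2$ for components, consider the following pairs:
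$$\begin{aligned}
\langle xl|s\rangle&:\quad x+s_2=n_1+n_2+n_3,& l+s_2&=n_3;\\
\langle xy|l\rangle&:\quad x=n_0+n_1,& y_1+l&=n_0+n_2+n_3;\\
\langle st|y\rangle&:\quad s+y_2=n_0,& t+y_1&=n_0+n_1+n_2;\\
\langle yl|t\rangle&:\quad y_1+t=n_0+n_1+n_2,& l+t&=n_1+n_3 .
\end{aligned}$$
Two sums of the $n_i$ with a common term are dependent, because $\mathrm E(-1)^{n_i}=1/2$. This settles the case $L=\{l\}$.

For general $L$ and each $l\in L$, put the five-variable representation just obtained on $\{x,y,s,t,l\}$, and put independent uniform bits on $L\setminus l$. These vectors satisfy (a)–(e). Let $\langle ij|K\rangle\notin\widehat J$.

- If $i,j\in L$, the parity distribution with $S=ij$ violates the triple and satisfies (a)–(e).
- If $i\in L$ and $j\notin L$, the vector belonging to $l=i$ violates it.
- If $i,j\notin L$ and $K\cap L$ is $\emptyset$ or $L$, the vector belonging to any $l$ violates it.
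- Otherwise put $G=K\setminus L$. At least one of $\langle ij|G\rangle$ and $\langle ij|Gl\rangle$ is missing from Example 1. Choose $l\notin K$ or $l\in K$ accordingly. □

## 5 Conclusion and Open Problems

Among Gaussian models over at most four variables, intersection decides whether a regular representation exists. Eight triples over five variables already break this criterion. Moreover, for every $k$ there is a model that is generally representable, has a strictly positive categorical representation, and has only regularly representable minors over at most $k$ variables, but is not regularly representable. Theorem 2 ii) gives a related limit for the sieve used in [1]. For $n\geq5$, testing all proper minors leaves at least as many non-representable candidates as there are regularly representable models over $n-4$ variables.

We do not know the complete list of critical models over five variables. By Lemma 3, each of them is represented by a matrix of rank four whose kernel vector has no zero coordinate, which may make an enumeration feasible.

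The variables in Theorem 3 take many values. It remains open whether the model of Example 1 has a strictly positive binary representation.

Finally, Corollary 1 compares critical models over $n$ variables with regularly representable models over $n-4$ variables. We do not know how the two numbers compare over the same set of variables.

## Appendix

The table lists the determinants $\det H_{iG,jG}$ with $x\notin G$ that are used in Case 1 of the proof of Lemma 6. Here $\Delta=pq-r^2$.

| Triple | Determinant | Triple | Determinant |
|---|---|---|---|
| $\langle xy\vert\emptyset\rangle$ | $r$ | $\langle xt\vert y\rangle$ | $(q-\beta)\gamma-r\beta$ |
| $\langle xy\vert s\rangle$ | $p\beta$ | $\langle xt\vert s\rangle$ | $p\gamma$ |
| $\langle xy\vert t\rangle$ | $-q\gamma$ | $\langle xt\vert ys\rangle$ | $\big(p(q-\beta)-(r-\beta)^2\big)\gamma-\beta(\Delta+r\beta)$ |
| $\langle xy\vert st\rangle$ | $(\beta-\gamma)\Delta-r\beta\gamma$ | $\langle ys\vert\emptyset\rangle$ | $r-\beta$ |
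| $\langle xs\vert\emptyset\rangle$ | $p$ | $\langle ys\vert t\rangle$ | $-q\beta$ |
| $\langle xs\vert y\rangle$ | $\Delta+(r-p)\beta$ | $\langle yt\vert\emptyset\rangle$ | $q$ |
| $\langle xs\vert t\rangle$ | $\Delta-r\gamma$ | $\langle yt\vert s\rangle$ | $\Delta+r\beta$ |
| $\langle xs\vert yt\rangle$ | $-\beta\big(\Delta+(q-r)\gamma\big)$ | $\langle st\vert\emptyset\rangle$ | $r$ |
| $\langle xt\vert\emptyset\rangle$ | $r+\gamma$ | $\langle st\vert y\rangle$ | $(q-r)\beta$ |

The only further determinant needed is that of $\langle st|x\rangle$, which equals $-r\alpha-p\gamma$.
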